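# Slow, balanced plasticity sets a speed limit on the rewiring of firing-rate networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a balanced spike-timing dependent plasticity rule, two neurons can be disconnected by driving them in anti-phase. Three neurons cannot all be in anti-phase. Here we ask how long it takes to disconnect, or otherwise rewire, $N$ of them. We use the linear rate model of Devalle and Roxin in the limit of slow plasticity, with hard bounds on the weights and a potentiation window narrower than the depression window. Every neuron can be driven separately, but the variance of its rate is bounded.

We prove that the doses of activity which erase a fully connected network obey Kraft's inequality, as do the lengths of code words. For correlations without lags and $N$ a power of two, the least time is exactly $\log_2N$ times that for a pair, and every optimal protocol passes through a binary hierarchy of clusters. Lags gain at most a factor of two. In contrast, any stimulus with fixed statistics needs a time at least proportional to $N$. We also show that any wiring with at most $K$ inputs per neuron can be written in time $O(\sqrt K+\log N)$ without knowing the initial weights. For random wirings of mean in-degree $\ln N\le K\le (N-1)/2$ this order is optimal, while erasing such a wiring, when it is known, takes a time of order $\min(\sqrt K,\log N)$.

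## I. Introduction

When the window of a spike-timing dependent plasticity (STDP) rule integrates to zero, synapses respond only to fluctuations in the firing rates. Devalle and Roxin [1] showed that such a rule makes a pair of neurons easy to rewire. In-phase drive connects the pair, anti-phase drive disconnects it, and intermediate phases leave a single synapse. They also found the frequency at which these changes are fastest, and simulated networks driven with clustered or distributed phases.

In a network the pairs cannot be treated one by one at no cost, because their correlations must fit into a single covariance matrix. For example, the mean correlation among $N$ neurons is at least $-1/(N-1)$. This suggests that removing all of the synapses should take $N-1$ times as long as removing one pair. We therefore ask what the shortest possible rewiring time is, over all stimulation protocols.

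Stimulation has been designed to reshape plastic networks before. Coordinated reset and related protocols weaken connections in models of pathological synchrony [2–4], and synchrony itself can do so in the presence of axonal delays [5]. Protocols have been optimized for a single synapse [6]. Closest to our question, Borra, Cocco and Monasson [7] treat the rewiring of a rate network as a control problem and give a procedure for computing suitable stimuli. We know of no earlier determination of how the optimal time grows with the size of the network.

Here we show, for the slow equations of [1] with bounded rate variance, that the linear estimate is a valid lower bound for fixed stimuli, up to a constant. A sequence of stimuli can be exponentially faster, because it can direct the unavoidable potentiation onto synapses which are already saturated. We find the limit to this strategy, exactly for correlations without lags and within a factor of two in general. We then obtain the order of the optimal times for writing and erasing random wirings. The proofs are in the appendices.

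## II. General $N$-neuron model

### A. Firing rate formulation

Following [1], the rates of $N\ge2$ neurons obey

$$\tau\dot{\mathbf r}=-\mathbf r+W\mathbf r+\mathbf I(t),\qquad W_{ij}=\frac{g}{N}x_{ij}. \tag{1}$$

The weight from $j$ to $i$ is $w_{ij}=gx_{ij}$, with $0\le x_{ij}\le1$ and $x_{ii}=0$. We take the maximal weight to satisfy $0<g<1$, so that the rates are stable for every wiring. We write $\mathbf 0$ for the empty network and $\mathbf 1$ for the fully potentiated one. The mean weighted in-degree is $k(x)=N^{-1}\sum_{ij}x_{ij}$.

The STDP window is $A(t')=A_+e^{-t'/\tau_+}$ for $t'>0$ and $-A_-e^{t'/\tau_-}$ for $t'<0$. It is balanced, $A_+\tau_+=A_-\tau_-=a>0$, and we assume $\tau_+<\tau_-$. We set

$$\omega_*=\frac1{\sqrt{\tau_+\tau_-}},\qquad \kappa=\frac{2\sqrt{\tau_+\tau_-}}{\tau_--\tau_+},\qquad \Lambda=\sqrt{1+\kappa^2}=\frac{\tau_-+\tau_+}{\tau_--\tau_+}.$$

Here $\omega_*$ is the optimal frequency found in [1], where the parameters give $\Lambda=2$.

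### B. Equations for slow plasticity

For slow plasticity, $\dot w_{ij}=\int A(t')\langle r_i(t+t')r_j(t)\rangle\,dt'$ [1,8], and balance removes the contribution of the mean rates. We fix a reference variance $\sigma^2$ and write

$$\operatorname{Cov}\big(r_i(t+t'),r_j(t)\big)=\sigma^2\int e^{\mathrm i\omega t'}\,S_{ij}(d\omega).$$

The variance of neuron $i$ in these units is $v_i=\int S_{ii}(d\omega)$. From now on a dot denotes the derivative with respect to the slow time $s=t/t_0$, where $t_0=g\Lambda/(a\sigma^2)$. Taking the Fourier transform of the window gives

$$\dot x_{ij}=F_{ij}:=\int\alpha(\omega)\,S_{ij}(d\omega),\qquad \alpha(\omega)=\frac{\Lambda^2}{1-\frac{\mathrm i\kappa}{2}\left(\frac{\omega}{\omega_*}+\frac{\omega_*}{\omega}\right)}, \tag{2}$$

with $\alpha(0)=0$. The drift is clipped: $\dot x_{ij}=0$ if $x_{ij}=1$ and $F_{ij}>0$, or if $x_{ij}=0$ and $F_{ij}<0$. Note that

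$$0\le\operatorname{Re}\alpha\le1,\qquad |\alpha|\le\Lambda,\qquad \alpha(\omega_*)=1+\mathrm i\kappa. \tag{3}$$

One unit of time is thus what it takes to disconnect a saturated pair oscillating in anti-phase at frequency $\omega_*$ with variance $\sigma^2$.

> **Mathematical assumption: Averaged dynamics.** All results concern Eq. (2). A *protocol* assigns a stationary input to each slow time, such that the resulting drifts and variances are measurable and bounded. The input may be oscillatory, noisy, or a mixture of finitely many patterns, in which case drifts and variances are averaged over the patterns. A mixture is the limit of presenting the patterns in rapid alternation on the slow time scale.

> **Physiological assumption: Bounded fluctuations.** Plasticity can always be accelerated by scaling up the activity, so we fix its size. A protocol is *admissible* if $v_i(s)\le1$ for all $i$ and $s$. We allow a separate input to every neuron. Lower bounds remain valid for any more restricted form of stimulation.

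We write $\mathcal T(x\to y)$ for the infimum of the durations of admissible protocols which take $x$ to $y$. These protocols may depend on both $x$ and $y$. The *dose* received by neuron $i$ in a protocol of duration $T$ is $D_i=\int_0^Tv_i\,ds$.

A protocol is *lag-free* if all cross-covariances of the rates are even functions of the lag. This includes in-phase and anti-phase oscillations, as well as partial correlations of any strength.

## III. Erasing a network

### A. Time-varying drive

Divide a fully connected network into two halves and drive them in anti-phase. After one unit of time the halves are disconnected, as in the two-cluster simulation of [1]. The positive correlations within each half have had no effect, since those synapses were saturated. Now divide each half in the same way, keeping the two halves uncorrelated, and continue. The network is empty after $\lceil\log_2N\rceil$ units.

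In this protocol each neuron receives a sequence of signs which distinguishes it from all others. Our first result shows that every protocol, however graded its correlations, has a cost of the same form.

**Result 1.**

(a) *If a protocol takes $\mathbf 1$ to $\mathbf 0$, its doses satisfy*

$$\sum_{i=1}^N2^{-\beta D_i}\le1, \tag{4}$$

*where $\beta=1$ if the protocol is lag-free and $\beta=\min(2,\Lambda)$ in general.*

(b) *Conversely, let $D_1,\dots,D_N$ be positive integers with $\sum_i2^{-D_i}\le1$. Any known initial state can be erased by an admissible lag-free protocol with these doses, in time $\max_iD_i$.*

(c) *Let $N=2^n$. The shortest admissible lag-free protocols from $\mathbf 1$ to $\mathbf 0$ take time exactly $n$. Up to a relabelling of the neurons, they all produce the same weight trajectory: during each unit of time, every cluster splits into two equal halves.*

For $\beta=1$, Eq. (4) is Kraft's inequality for the lengths of a prefix code [9]. Its closest relative in graph theory is Hansel's lemma [10], which gives the same inequality when the complete graph is covered by complete bipartite graphs and vertex $i$ belongs to $D_i$ of them. That counting argument does not apply here, since a synapse can be removed by many weak correlations. We instead find a quadratic form in the entries $2^{x_{ij}}-1$ which cannot decrease, see *Appendix B*.

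For arbitrary admissible protocols, Result 1 gives

$$\frac{\log_2N}{\min(2,\Lambda)}\le\mathcal T(\mathbf 1\to\mathbf 0)\le\lceil\log_2N\rceil. \tag{5}$$

For $N=2^n$ the lower bound is attained in both limits, $\tau_-/\tau_+\to\infty$ and $\tau_-/\tau_+\to1$. We have not determined the exact constant between these limits when lags are allowed.

The same argument covers partial erasure from any state. Every admissible protocol of duration $T$ satisfies

$$1+k\big(x(0)\big)\ln2\le4^T\big[1+2k\big(x(T)\big)\big]. \tag{6}$$

Saturation is essential for fast erasure. While all weights stay below their maximum, $\dot k\ge-1$. An admissible protocol which erases a state $x$ in less than $k(x)$ units must therefore have saturated synapses at some time, even if there were none to begin with.

### B. Fixed drive

A stimulus with fixed statistics does not produce a fixed drift, because the rates change as the weights do. One might hope that this feedback could generate a cascade of splittings by itself. It cannot do so quickly.

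**Result 2.** *Suppose that an admissible protocol consists of a single stationary input, with arbitrary spectrum and lags, and takes $x$ to $\mathbf 0$ in time $T$. Then*

$$T\ge\tfrac14(1-g)^2\,k(x). \tag{7}$$

*In particular, erasing the full network takes at least $(1-g)^2(N-1)/4$ units.*

Changing the stimulus therefore reduces the time from at least linear in $N$ to logarithmic. As an illustration, take $A_+=0.001$, $\tau_+=20$ ms, $\tau_-=60$ ms and $g=0.5$ as in [1], and let the rates oscillate with an amplitude of 20 Hz. Then $t_0=250$ s, and bisection erases 1024 neurons in 42 minutes. Holding all pairs at the most negative common correlation would take 71 hours.

## IV. Writing a network

### A. Arbitrary wirings

Bisection can also be used for writing. After separating two parts of a cluster, we write the target synapses between them. This disturbs the weights within each part, but those are reset by saturation and written later. If the cuts are chosen well, the degree of the part of the target which remains to be written halves at each step.

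**Result 3.** *Let $y$ be any matrix of weights in $[0,1]$, with zero diagonal and at most $K\ge1$ nonzero entries in each row. There is a single input protocol which takes every initial state to $y$, is admissible from every initial state, and has duration at most*

$$T_0+\lceil\log_2N\rceil+18\,b\sqrt K,\qquad b=\max\Big(1,\frac{\Lambda}{2\kappa}\Big). \tag{8}$$

*The constant $T_0$ depends only on $g$, $\tau$ and $\tau_\pm$.*

No measurement of the weights is needed. After an initial reset of duration $T_0$, all rates oscillate at frequency $\omega_*$ with the same amplitude, and the target is encoded in mixtures of phase patterns. For the parameters of [1], $b=1$. See *Appendix C* for the construction.

### B. Random wirings

Both growing terms in Eq. (8) are necessary. Let $G$ be a random wiring in which each synapse is independently saturated with probability $p$ and absent otherwise. We set $K=p(N-1)$.

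**Result 4.** *Assume $\ln N\le K\le(N-1)/2$. With probability tending to one as $N\to\infty$,*

$$\mathcal T(\mathbf 0\to G)\asymp\sqrt K, \tag{9}$$

$$\mathcal T(\mathbf 1\to G)\asymp\sqrt K+\log N, \tag{10}$$

$$\mathcal T(G\to\mathbf 0)\asymp\min\big(\sqrt K,\log N\big). \tag{11}$$

*Here $\asymp$ means that the ratio lies between two positive constants which depend only on $\tau_-/\tau_+$. The lower bound in Eq. (9) holds for any initial state chosen independently of $G$.*

For a constant drift and a dense target, the square root is the analogue of the known margin of a random sign matrix [11]. Equation (9) says that no sequence of stimuli improves on this order, although saturation makes sequences exponentially better for erasure.

Equation (11) has a crossover at $K\asymp\log^2N$. Below it, an optimal strategy up to constants is to spread the existing weight evenly over all synapses, gather it into small clusters, and bisect those. Above it, one may as well bisect the whole network, which first saturates about half of all synapses. See *Appendix D* for the proofs.

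## V. Discussion

We have determined how the time needed for rewiring grows with network size under slow, balanced STDP with hard bounds. The limits come from the positivity of covariance matrices, which the window passes on to the symmetric part of the drift.

*Erasing:* The dose required of each neuron behaves like the length of a code word. For lag-free activity and $N=2^n$, the fastest erasure necessarily creates nested clusters. Hierarchical structure was observed in [1] as an outcome of distributed phases. Here a hierarchy appears as a transient, and it is forced by optimality.

*Writing:* For dense random wirings, writing takes a time of order $\sqrt N$, whereas erasing takes a time of order $\log N$ with changing stimuli and at least of order $N$ with a fixed one. Whether forgetting is faster or slower than learning thus depends on whether the statistics of the input can change.

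*Scope:* The lower bounds in Results 1 and 4 do not use the linearity of Eq. (1). They hold for any neurons whose weights follow Eq. (2). They do rely on $\operatorname{Re}\alpha\ge0$. If this fails at some frequency, as it can with axonal delays, then in-phase activity erases the network in a time independent of $N$, which is the mechanism of [5].

We have not treated spiking noise or finite learning rates. Our constants in Results 3 and 4 are not optimized, and the estimate of $T_0$ is particularly crude. The main question left open is the exact constant in Eq. (5) for activity with lags.

## Appendix A: Properties of the slow equations

Statements about derivatives hold for almost every $s$. We use the fact that a Lipschitz function has zero derivative almost everywhere on each of its level sets. For matrices, $\|\cdot\|$ is the operator norm and $\mathbb I$ is the identity. We set $z=1+\mathrm i\tau\omega$ and $\gamma=g/(1-g)$.

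*Constraints on the drift.* We define $F_{ii}$ by Eq. (2) as well, although it drives no synapse. The measure $S$ is Hermitian and positive semidefinite, and both $S$ and $\alpha$ are conjugated under $\omega\to-\omega$. Hence

$$B:=\tfrac12(F+F^{\mathsf T})=\int\operatorname{Re}\alpha\,\operatorname{Re}S(d\omega).$$

By Eq. (3), for any real matrix $\zeta$,

$$B\succeq0,\quad |B_{ij}|\le\sqrt{v_iv_j},\quad |F_{ij}|\le\Lambda\sqrt{v_iv_j},\quad \Big|\sum_{ij}\zeta_{ij}F_{ij}\Big|\le\Lambda\|\zeta\|\sum_iv_i. \tag{A1}$$

The last bound uses $|\operatorname{tr}(\zeta^{\mathsf T}S)|\le\|\zeta\|\operatorname{tr}S$. For lag-free protocols $F=B$.

*Clipping.* A single weight satisfies

$$\dot x\ge F\ \text{ if }x<1,\qquad \dot x\le F\ \text{ if }x>0. \tag{A2}$$

If no weight is saturated and $v_i\le1$, this gives $N\dot k\ge\sum_{i\ne j}B_{ij}\ge-N$, as stated in Section III.

Let $x$ and $x'$ be two weights with drifts $F$ and $F'$. While $x>x'$, Eq. (A2) gives $\dot x-\dot x'\le F-F'$. Integrating from their last meeting, or from time zero if they have not met,

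$$|x-x'|(s)\le|x-x'|(0)+\sup_{s_0\le s}\Big|\int_{s_0}^s(F-F')\Big|. \tag{A3}$$

*Realizing a drift.* Let $u\in\mathbb C^N$. The input $I_0+\sqrt2\sigma\operatorname{Re}[(z\mathbb I-W)u\,e^{\mathrm i\omega t}]$ produces the rate fluctuation $\sqrt2\sigma\operatorname{Re}[u\,e^{\mathrm i\omega t}]$. Then $v_i=|u_i|^2$ and $F_{ij}=\operatorname{Re}[\alpha(\omega)u_i\bar u_j]$. The constant $I_0$ can be chosen to keep the rates positive. A mixture of patterns at frequency $\omega_*$ gives

$$F_{ij}=\operatorname{Re}[(1+\mathrm i\kappa)C_{ij}],\qquad v_i=C_{ii},\qquad C=E[uu^*]. \tag{A4}$$

Every Hermitian $C\succeq0$ arises in this way. By Carathéodory's theorem, any bounded distribution of patterns can be replaced by a finite mixture of patterns from its support with the same $C$. Multiplying the patterns of disjoint groups by independent uniform phases makes $C$ vanish between the groups. Groups can therefore be treated in parallel, without changing the weights between them.

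For a known initial state we compute the intended trajectory in advance and use its $W(s)$ in the input. For a given input, the drift is a Lipschitz function of the actual weights, since $g<1$. Equation (A3) and Gronwall's inequality show that the intended trajectory is the only solution. They also show that rapid alternation of the patterns converges to it.

Finally, for a real matrix $y$ we define the Hermitian matrix

$$\Phi(y)=\frac{y+y^{\mathsf T}}2-\mathrm i\,\frac{y-y^{\mathsf T}}{2\kappa}. \tag{A5}$$

It satisfies $\operatorname{Re}[(1+\mathrm i\kappa)\Phi(y)_{ij}]=y_{ij}$ and $\|\Phi(y)\|\le(1+1/\kappa)\|y\|$. If $y$ has entries in $[0,1]$, then $|\Phi(y)_{ij}|\le b$. By convexity it is enough to check this at the four corners $y_{ij},y_{ji}\in\{0,1\}$.

## Appendix B: Erasing a network

### A monotone quantity

We put $e_{ii}=1$, and for $i\neq j$ make one of the following choices.

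| Protocol | $e_{ij}$ | $H$ | $\beta$ |
|---|---|---|---|
| lag-free | $x_{ij}$ | $F$ | $1$ |
| arbitrary | $x_{ij}$ | $F$ | $\Lambda$ |
| arbitrary | $\min(1,x_{ij}+x_{ji})$ | $2B$ | $2$ |

In each case Eqs. (A1) and (A2) give three facts: $q^{\mathsf T}Hq\ge0$ for real $q$, $|H_{ij}|\le\beta\sqrt{v_iv_j}$, and $\dot e_{ij}\ge H_{ij}$ wherever $e_{ij}<1$.

Let $M_{ij}=2^{e_{ij}}-1$. We claim that for all $i,j$,

$$\frac{\dot M_{ij}}{\ln2}\ge H_{ij}-\beta\sqrt{v_iv_j}\,M_{ij}. \tag{B1}$$

Where $e_{ij}<1$, the left side is $(1+M_{ij})\dot e_{ij}\ge H_{ij}+M_{ij}H_{ij}$, which is enough. Where $e_{ij}=1$, including on the diagonal, the left side vanishes and the right side is at most zero.

Now choose $q_i(0)>0$ and define

$$q_i(s)=q_i(0)\,2^{\frac\beta2\int_0^sv_i},\qquad Q=\sum_{ij}q_iq_jM_{ij}.$$

By Eq. (B1),

$$\frac{\dot Q}{\ln2}\ge q^{\mathsf T}Hq+\frac\beta2\sum_{ij}q_iq_j\big(\sqrt{v_i}-\sqrt{v_j}\big)^2M_{ij}\ge0. \tag{B2}$$

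This argument uses only Eqs. (A1) and (A2). It remains valid if each $v_i$ is replaced by an upper bound.

### Proof of Result 1

(a) Initially every $M_{ij}$ equals one, and finally $M=\mathbb I$. Take $q_i(0)=2^{-\beta D_i}$. Then $Q(0)\le Q(T)$ reads

$$\Big(\sum_i2^{-\beta D_i}\Big)^2\le\sum_i2^{-\beta D_i},$$

which is Eq. (4).

(b) By Kraft's theorem [9], there are binary words $c_i$ of lengths $D_i$, none of which is a prefix of another. Assign an independent random sign $\xi_w$ to each binary word $w$ of length less than $\max_i D_i$. During the $\ell$th unit of time, set $u_i=0$ if $D_i<\ell$. Otherwise set $u_i=(-1)^{c_i(\ell)}\xi_w$, where $w$ consists of the first $\ell-1$ letters of $c_i$.

If $c_i$ and $c_j$ first differ at position $\ell$, then $C_{ij}=-1$ during that unit and $C_{ij}=0$ afterwards. Both weights of the pair reach zero and stay there.

(c) The least time is $n$ by (a) and (b). Consider a protocol of this duration. Use the first row of the table, with $v_i$ replaced by one and $q_i(0)=1$. Then $Q(0)=N^2=Q(n)$. It follows that $\sum_{ij}F_{ij}=0$ and that Eq. (B1) is an equality for every $i,j$. This forces $F_{ii}=1$ and, for $i\ne j$,

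$$F_{ij}=\begin{cases}1,&x_{ij}=1,\\-1,&0<x_{ij}<1,\\0,&x_{ij}=0.\end{cases}$$

In particular, no weight ever increases.

For $s<1$ no weight has reached zero, so $F$ is a positive semidefinite matrix with entries $\pm1$. It is the Gram matrix of unit vectors which agree up to sign, and so $F=\xi\xi^{\mathsf T}$ with $\xi\in\{\pm1\}^N$. Since its entries sum to zero, $\xi$ divides the neurons into equal halves.

The set of unsaturated synapses therefore has $N^2/2$ elements for almost every $s\in(0,1)$. As this set can only grow, it is constant. At $s=1$ the network consists of two disconnected, fully potentiated halves. Each is erased in time $n-1$ by a principal submatrix of $F$, which again satisfies the inequalities used above. Induction on $n$ completes the proof.

### Partial erasure and the effect of lags

To obtain Eq. (6), use the third row of the table with $v_i$ replaced by one and $q_i(0)=1$. Then insert $x_{ij}\ln2\le M_{ij}\le x_{ij}+x_{ji}$, valid for $i\ne j$, into $Q(0)\le Q(T)$.

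As $\tau_-/\tau_+\to\infty$ we have $\Lambda\to1$, and the bounds in Eq. (5) meet for $N=2^n$. For the other limit, write $1+\mathrm i\kappa=\Lambda e^{\mathrm i\theta}$. A phase difference $\psi$ between two halves gives the drifts $\Lambda\cos(\theta\pm\psi)$ in the two directions.

The choice $\psi=\pi-\theta$ removes the first direction in time $1/\Lambda$. The choice $\psi=-\pi/2-\theta$ then leaves it unchanged and removes the second in time $\Lambda/(2\kappa)$. Each bisection takes $1/\Lambda+\Lambda/(2\kappa)$, which tends to $1/2$ as $\tau_-/\tau_+\to1$.

### Proof of Result 2

We may assume $T>0$. Let $\mathbf r^0$ be the rate fluctuations which the input produces in the empty network, and let $F^0$ and $B^0$ be the corresponding matrices. Drifts and variances are continuous in the weights, so $B^0_{ii}\le1$. Moreover $F^0_{ij}\le0$ for $i\ne j$. Otherwise that drift would be positive on a final time interval, and the weight could not end at zero.

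Hence $B^0=\operatorname{diag}(B^0)-P$, where $P$ is symmetric with nonnegative entries. Since $B^0\succeq0$, we have $P\preceq\mathbb I$, and the Perron–Frobenius theorem gives $\|P\|\le1$. Therefore

$$\|B^0\|\le2,\qquad\sum_{i\ne j}|B^0_{ij}|\le N.$$

We now show that the correlations stay weak for every wiring. For real, jointly stationary processes define the semi-inner product $(f,f')=\int\operatorname{Re}\alpha\,\operatorname{Re}S_{ff'}(d\omega)$, with seminorm $|\cdot|_\alpha$. Then $B_{ij}=(r_i,r_j)$. In the frequency domain,

$$\mathbf r=\mathbf r^0+\mathbf f,\qquad\mathbf f=\sum_{n\ge1}z^{-n}W^n\mathbf r^0.$$

The filter $z^{-1}$ does not increase the seminorm. The entries of $W^n$ lie in $[0,g^n/N]$, so its rows have Euclidean norm at most $g^n/\sqrt N$. Since $\|B^0\|\le2$, it follows that $|f_i|_\alpha\le\gamma\sqrt{2/N}$.

The same bound on $\|B^0\|$ gives $\sum_j(f_i,r^0_j)^2\le2|f_i|_\alpha^2$. By the Cauchy–Schwarz inequality, $\sum_j|(f_i,r^0_j)|\le2\gamma$. Thus, for every $W$,

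$$\sum_{i\ne j}|B_{ij}|\le N(1+4\gamma+2\gamma^2)\le\frac{2N}{(1-g)^2}.$$

Finally, $e_{ij}=\min(1,x_{ij}+x_{ji})$ satisfies $\dot e_{ij}\ge-2|B_{ij}|$. The sum $\sum_{i\ne j}e_{ij}$ falls from at least $Nk(x)$ to zero, which gives Eq. (7).

## Appendix C: Writing a network

### Reset from an unknown state

Fix an integer $m\ge\max(2,8\Lambda\gamma e^{8\Lambda\gamma})$. Divide the neurons into $m$ groups, possibly empty, of size at most $\lceil N/m\rceil$. Give the groups the phases $0,\pi/m,\dots,(m-1)\pi/m$, and let $\phi_i$ be the phase of neuron $i$. Input amplitudes below are in units of $\sqrt2\sigma$.

First apply the amplitudes $\tfrac12ze^{\mathrm i\phi_i}$ at a high frequency $\omega$. For any weights, the response satisfies $|2u_i-e^{\mathrm i\phi_i}|\le g/(|z|-g)$. As $\omega\to\infty$ we have $\alpha/|\alpha|\to\mathrm i$, and hence

$$4F_{ij}/|\alpha|\to-\sin(\phi_i-\phi_j)$$

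uniformly in $N$ and in the weights. We can therefore fix $\omega$ so that $|u_i|\le1$ and every drift between groups has a known sign and modulus at least $|\alpha|\sin(\pi/m)/8$. After a time independent of $N$, all weights between groups are known.

Now restart the clock. Let $x^*(0)$ have these known values between groups and be zero within groups. Set $x^*_{ij}(s)=\min(1,x^*_{ij}(0)+s/4)$ for $i\ne j$, and let $W^*$ be the corresponding matrix. Apply the amplitudes $\tfrac12(z\mathbb I-W^*)\mathbf e$ at frequency $\omega_*$, where $\mathbf e$ is the vector of ones. The actual response is

$$2u=\mathbf e+(z\mathbb I-W)^{-1}(W-W^*)\mathbf e.$$

Define $\rho=\max_iN^{-1}\sum_j|x_{ij}-x^*_{ij}|$. Then $\rho(0)\le1/m$ and $|2u_i-1|\le\gamma\rho$. As long as $\gamma\rho\le1$, the protocol is admissible and $|F_{ij}-\tfrac14|\le\Lambda\gamma\rho$. Equation (A3) and Gronwall's inequality give $\rho(s)\le e^{\Lambda\gamma s}/m$.

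By the choice of $m$, it follows that $\Lambda\gamma\rho\le1/8$ throughout $0\le s\le8$. All drifts are then at least $1/8$, and the network reaches $\mathbf 1$. These two stages define $T_0$. From here on the state is known.

### Writing from the full network

Call $i$ and $j$ neighbours if $y_{ij}$ or $y_{ji}$ is nonzero. Any $n$ neurons contain at most $Kn$ pairs of neighbours, so one of them has at most $d=2K$ neighbours among the others. Removing such neurons one at a time and reversing the order, we obtain an ordering in which every neuron has at most $d$ earlier neighbours.

At the start of level $\ell=0,1,\dots$ the neurons are partitioned into blocks with three properties. Weights within blocks equal one. Weights between blocks equal their targets. Each neuron has at most $d_\ell=\lfloor d/2^\ell\rfloor$ earlier neighbours in its block. At level zero there is a single block.

Suppose $d_\ell\ge1$. Go through each block in order, and put each neuron into whichever of two parts, $V$ or $V'$, contains fewer of its earlier neighbours, breaking ties arbitrarily. At most $d_{\ell+1}$ of them are then in its own part. This is a greedy version of the degree-halving partition of Lovász [12]. We apply four steps to all blocks in parallel.

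1. Drive $V$ and $V'$ in anti-phase for one unit. This removes all weights between them.
2. For a time $T_\ell=b\sqrt{2d_\ell}$, use a mixture with $C_{ij}=\Phi(y)_{ij}/T_\ell$ when $j\in V'$ is an earlier neighbour of $i\in V$, and $C_{ij}=0$ for all other $i\in V$, $j\in V'$. This writes both weights of those pairs.
3. Repeat step 2 with $V$ and $V'$ exchanged.
4. Drive each part in phase, independently of the other, for one unit. This saturates the weights within the parts.

The parts then have the three properties required at level $\ell+1$.

We obtain the mixture in step 2 by rounding random sums to unit modulus, a standard device in semidefinite optimization. For $j\in V'$, let the $u_j$ be independent and uniform on the unit circle. For each $i\in V$, form a sum $\Sigma_i$ of exactly $d_\ell$ terms, one of which is assigned to each earlier neighbour $j\in V'$. With probability $\pi_{ij}$, independently, this term is $e^{\mathrm i\arg\Phi(y)_{ij}}u_j$. Otherwise it is a fresh uniform phase, as are all unassigned terms. Set $u_i=\Sigma_i/|\Sigma_i|$.

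Given these choices, the terms of $\Sigma_i$ are independent and uniform. By symmetry, each has correlation $\mu=E|\Sigma_i|/d_\ell$ with $u_i$. Since $E|\Sigma_i|^2=d_\ell$ and $E|\Sigma_i|^4\le2d_\ell^2$, Hölder's inequality gives $\mu\ge1/\sqrt{2d_\ell}$.

For earlier neighbours we thus have $C_{ij}=\pi_{ij}\mu\,e^{\mathrm i\arg\Phi(y)_{ij}}$, and the choice $\pi_{ij}=|\Phi(y)_{ij}|/(\mu T_\ell)\le1$ gives the required value. For all other $j\in V'$, $u_i$ is independent of $u_j$ and $C_{ij}=0$.

At most $\log_2(2d)$ levels have $d_\ell\ge1$, and $2\log_2(2d)\le3\sqrt d$ for positive integers $d$. Their total duration is at most

$$3\sqrt d+\frac{2b\sqrt{2d}}{1-2^{-1/2}}\le18\,b\sqrt K.$$

After these levels no block contains a target synapse. We erase all blocks in parallel by Result 1(b), using words of length $\lceil\log_2N\rceil$. This proves Result 3.

## Appendix D: Random wirings

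Let $\zeta=G-EG$. We use Theorem 5.2 of Lei and Rinaldo [13] in the following form. Consider an undirected graph on $n$ vertices with independent edges, each of probability at most $d/n$, where $d\ge\ln n$. With probability at least $1-1/n$, its adjacency matrix is within $c\sqrt d$ of its mean in operator norm, where $c$ is an absolute constant.

We apply this to the bipartite graph on $2N$ vertices defined by $G$, with $d=2Np\in[2K,4K]$. Since always $\|\zeta\|\le N$, there is an absolute constant $c_0$ such that

$$E\|\zeta\|\le c_0\sqrt K,\qquad\Pr\big(\|\zeta\|>c_0\sqrt K\big)\le1/N. \tag{D1}$$

By Chebyshev's inequality, $K/2\le k(G)\le2K$ with probability tending to one. We work on these events below, except when taking expectations.

### Upper bounds

*From $\mathbf 0$ to $G$.* We have $\Phi(G)=p(\mathbf e\mathbf e^{\mathsf T}-\mathbb I)+\Phi(\zeta)$. The matrix $C=\mathbb I+\Phi(G)/T$ is therefore positive semidefinite for $T=1+\|\Phi(\zeta)\|=O(\sqrt K)$. By Eqs. (A4) and (A5), it writes $G$ in time $T$.

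*From $\mathbf 1$ to $G$.* Erase the network and then write $G$.

*From $G$ to $\mathbf 0$.* Result 1(b) gives the time $\lceil\log_2N\rceil$. Alternatively, apply $C=\mathbb I-\Phi(\zeta)/T$ for a time $T=\|\Phi(\zeta)\|$. Every weight then equals $p$.

Next divide the neurons into $m=\lfloor1/p\rfloor\ge2$ groups of size at most $\lceil N/m\rceil\le4K+1$. For one unit, take $C_{ij}=1$ within groups and $C_{ij}=-1/(m-1)$ between them. This is a Gram matrix of vertices of a regular simplex. It removes all weights between groups, because $1/(m-1)\ge p$. Erasing the groups in parallel takes $\lceil\log_2(4K+1)\rceil$ further units, so the total is $O(\sqrt K)$.

### Clipping does not increase the mean overlap

For a bounded set $U$ of matrices, define

$$Z(U)=\sup_{x\in U}\sum_{i\ne j}\zeta_{ij}x_{ij},\qquad R(U)=EZ(U).$$

If $\varphi$ is nondecreasing and 1-Lipschitz, and is applied to every entry, then

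$$R(\varphi(U))\le R(U). \tag{D2}$$

This is the contraction principle of Ledoux and Talagrand [14], adapted to biased coins. To prove it, apply $\varphi$ to one entry $ij$ at a time and condition on all other entries of $\zeta$. Let $f(x)$ be the contribution of those other entries. The conditional expectation is

$$\sup_{x,x'\in U}\Big\{pf(x)+(1-p)f(x')+p(1-p)\big[\varphi(x_{ij})-\varphi(x'_{ij})\big]\Big\}.$$

If $x_{ij}\ge x'_{ij}$, removing $\varphi$ cannot decrease the expression in braces. Otherwise that expression is at most $\max(f(x),f(x'))$, which is attained without $\varphi$ by the pair $(x,x)$ or $(x',x')$. This proves Eq. (D2).

If the entries of $U$ lie in $[0,1]$, flipping one entry of $G$ changes $Z(U)$ by at most one. The Efron–Stein inequality then gives

$$\operatorname{Var}Z(U)\le N(N-1)p(1-p)\le NK. \tag{D3}$$

Let $\mathcal F$ be the set of real matrices which satisfy the last two bounds of Eq. (A1) with all $v_i=1$, for every test matrix. It is closed, convex and symmetric, and it contains all admissible drifts. By Eq. (D1), $R(\mathcal F)\le c_0\Lambda N\sqrt K$.

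### Lower bounds for writing

Fix an initial state independent of $G$, and let $U_T$ be the set of states reachable in time at most $T$. A shorter protocol can be extended to time $T$ with constant input.

Replace the drift by its averages over windows of length $\delta=T/n$. These averages lie in $\mathcal F$, and by Eq. (A3) each final weight changes by at most $4\Lambda\delta$. Each window now adds an element of $\delta\mathcal F$ and clips the result to $[0,1]$. By Eq. (D2), it increases $R$ by at most $\delta R(\mathcal F)$. This iteration is the one used for the layers of a network in learning theory [15]. A single state has $R=0$, so letting $n\to\infty$ gives

$$R(U_T)\le c_0\Lambda TN\sqrt K.$$

For $T=\sqrt K/(8c_0\Lambda)$ this is $NK/8$. On the other hand, $G\in U_T$ implies $Z(U_T)\ge(1-p)Nk(G)\ge NK/4$. By Eq. (D3), this inequality has probability at most $64/(NK)$. This proves Eq. (9) and the last statement of Result 4.

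From the initial state $\mathbf 1$, Eq. (6) also gives $T\ge\tfrac12\log_2(N/K)-O(1)$. Since $\log K=O(\sqrt K)$, the two lower bounds together prove Eq. (10).

### Lower bound for erasing

Fix $\delta=1/(2\Lambda)$. Let $\mathcal L$ be the set of entrywise positive parts of matrices in $\delta\mathcal F$. By Eq. (D2), $R(\mathcal L)\le c_0N\sqrt K/2$. By Eq. (D3), with probability tending to one,

$$\sum_{i\ne j}G_{ij}L_{ij}\le p\sum_{i\ne j}L_{ij}+c_0N\sqrt K\qquad\text{for all }L\in\mathcal L. \tag{D4}$$

Consider any admissible protocol which erases $G$. Extend it by less than $\delta$ so that its duration $T$ is a multiple of $\delta$. The net depression applied during window $n$ is

$$L^n_{ij}=\max\Big(0,-\int_{n\delta}^{(n+1)\delta}F_{ij}\,ds\Big),$$

and $L^n\in\mathcal L$.

Every synapse of $G$ must receive substantial depression. From the last time at which it equals one, the integral of its drift is at most $-1$, by Eq. (A2). The incomplete window accounts for at most $\Lambda\delta=1/2$ of this. Hence $\sum_nL^n_{ij}\ge1/2$ whenever $G_{ij}=1$.

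We next bound the total depression in one window. At time $n\delta$, start a second solution with the same drift from $x'_{ij}=\max(x_{ij},L^n_{ij})$. Suppose that $x'_{ij}>x_{ij}$ throughout the window, endpoints included. Then $x'_{ij}$ starts at $L^n_{ij}>0$ and stays positive, so Eq. (A2) gives

$$x'_{ij}\big((n+1)\delta\big)\le L^n_{ij}+\int_{n\delta}^{(n+1)\delta}F_{ij}\,ds=0,$$

a contradiction. The two solutions therefore meet within the window, and $x'$ is also erased by time $T$. Equation (6) depends only on the drift, so it applies to $x'$ and gives

$$\sum_{i\ne j}L^n_{ij}\le Nk\big(x'(n\delta)\big)\le2N4^T.$$

Finally, sum Eq. (D4) over the $2\Lambda T$ windows, and use $k(G)\ge K/2$ and $pN\le2K$. This yields

$$1\le8\Lambda T\Big(\frac{4^{T+1}}N+\frac{c_0}{\sqrt K}\Big).$$

Either $T\ge\sqrt K/(16c_0\Lambda)$ or $T4^T\ge N/(64\Lambda)$. This proves Eq. (11) and completes the proof of Result 4.
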